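\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\D}{\mathrm D}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dv}{div}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Uniform Null Controllability and Homogenization of Optimal Controls\\
for the Heat Equation in Multiscale Random Isotropic Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation with a rapidly oscillating random scalar conductivity in a smooth bounded domain of dimension $d\ge2$, controlled from an arbitrary open subset. The logarithm of the conductivity is a sum over all dyadic scales of independent stationary fields, each bounded with two derivatives and with finite range of dependence. Their amplitudes decay like an arbitrarily small power at small and at large scales. The medium may thus have any positive H\"older exponent and non-integrable correlations.

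We prove that, almost surely, every initial state can be steered exactly to zero in any time, by bounded controls whose cost is independent of the oscillation scale. It follows that the optimal norms, the optimal times and the corresponding controls converge to those of the homogenized equation. Ergodicity alone is not sufficient: for $d\ge3$ we construct a smooth stationary ergodic scalar conductivity for which the optimal norms and times are unbounded for generic initial data, whenever the control region is not dense.
\end{abstract}

\section{Introduction}

Let $d\ge2$, $\alpha\in(0,1)$ and $K>0$. Let $(X_j)_{j\in\Z}$ be independent real random fields on $\R^d$ with the following properties.
\begin{enumerate}
\item[(A1)] The law of each $X_j$ is invariant under all translations.
\item[(A2)] The restrictions of $X_j$ to two sets at distance at least $1$ are independent.
\item[(A3)] $\|X_j\|_{W^{2,\infty}(\R^d)}\le K$.
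\end{enumerate}
We define the conductivity
\begin{equation}\label{medium}
a(y)=\exp\Big(\sum_{j\in\Z}2^{-\alpha|j|}X_j(2^{-j}y)\Big),
\qquad\text{and we set}\qquad \Lambda=\exp\Big(K\sum_{j\in\Z}2^{-\alpha|j|}\Big).
\end{equation}
It is stationary and ergodic, and $\Lambda^{-1}\le a\le\Lambda$. The contrast is arbitrary, and any of the $X_j$ may vanish. Keeping only $X_0$ gives every uniformly elliptic stationary scalar field with unit range of dependence which is bounded in $W^{2,\infty}$. When all scales are present, $a$ is in general only of class $C^\alpha$, and the covariance of $\log a$ may decay as slowly as $|y|^{-2\alpha}$.

Let $\Omega\subset\R^d$ be a bounded connected open set of class $C^\infty$, and let $\cO\subset\Omega$ be open and nonempty. For $\varepsilon\in(0,1]$, let $A_\varepsilon$ be the Dirichlet realization of $-\dv(a(x/\varepsilon)\nabla\,\cdot\,)$ in $L^2(\Omega)$. We study the system
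\begin{equation}\label{heat}
\dot z(t)+A_\varepsilon z(t)=\chi_{\cO}u(t),\qquad z(0)=z^0.
\end{equation}
The operator $A_0$ is defined in the same way with the homogenized matrix of $a$, which is constant and deterministic. We call $u$ a \emph{null control in time $\tau$} if $z(\tau)=0$. For $\tau>0$, $M>0$ and $\varepsilon\in[0,1]$, put
\begin{align}
N_\varepsilon(\tau)&=\inf\big\{\|u\|_{L^\infty((0,\tau)\times\cO)}:\ u\text{ is a null control in time }\tau\big\},\label{NP}\\
\tau_\varepsilon^*(M)&=\inf\big\{\tau>0:\ \text{some null control in time $\tau$ satisfies }\|u\|_{L^\infty}\le M\big\},\label{TP}
\end{align}
where $\inf\emptyset=\infty$.

Our main result is a bound for the cost of null controls which does not involve $\varepsilon$.

\begin{theorem}\label{thm:null}
Let $a$ be given by \eqref{medium} under {\rm(A1)--(A3)}, and let $\sigma>2$. Almost surely there is a constant $C$, depending on the realization, such that
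\[
N_\varepsilon(\tau)\le C\exp(C\tau^{-\sigma})\,\|z^0\|_{L^2(\Omega)}
\qquad(0<\varepsilon\le1,\ \tau>0,\ z^0\in L^2(\Omega)).
\]
\end{theorem}

The next two theorems describe the limits of the optimal control problems.

\begin{theorem}\label{thm:norm}
Under the same assumptions on $a$, the following holds almost surely, for all $\tau>0$ and $z^0\in L^2(\Omega)\setminus\{0\}$. Problem \eqref{NP} has a minimizer $u_\varepsilon^\tau$ for each $\varepsilon\in[0,1]$, and $u_0^\tau$ is unique. As $\varepsilon\to0$, we have $N_\varepsilon(\tau)\to N_0(\tau)$. For any choice of minimizers, $u_\varepsilon^\tau\to u_0^\tau$ weakly-$*$ in $L^\infty((0,\tau)\times\cO)$ and strongly in $L^p((0,\tau)\times\cO)$ for $1\le p<\infty$.
\end{theorem}

\begin{theorem}\label{thm:time}
Under the same assumptions on $a$, the following holds almost surely, for all $M>0$ and $z^0\in L^2(\Omega)\setminus\{0\}$. Problem \eqref{TP} has an optimal control $u_\varepsilon^*$ for each $\varepsilon\in[0,1]$, and $u_0^*$ is unique. The times $\tau^*_\varepsilon(M)$ have a finite upper bound $\widehat\tau$, and $\tau_\varepsilon^*(M)\to\tau_0^*(M)$ as $\varepsilon\to0$. For any choice of optimal controls, extended by zero, $u_\varepsilon^*\to u_0^*$ weakly-$*$ in $L^\infty((0,\widehat\tau)\times\cO)$ and strongly in $L^p((0,\widehat\tau)\times\cO)$ for $1\le p<\infty$.
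\end{theorem}

Ergodicity is enough to homogenize the equation. Our last theorem shows that it is not enough to homogenize the controls.

\begin{theorem}\label{thm:counter}
Let $d\ge3$ and $\Omega\setminus\overline\cO\ne\emptyset$. There is a stationary ergodic scalar field $a$, uniformly elliptic and with bounded derivatives of all orders, which has the following property. Almost surely, for every $z^0$ in a residual subset of $L^2(\Omega)$ depending on the realization,
\[
\limsup_{\varepsilon\to0}N_\varepsilon(\tau)=\infty\quad(\tau>0),
\qquad
\limsup_{\varepsilon\to0}\tau_\varepsilon^*(M)=\infty\quad(M>0).
\]
\end{theorem}

Uniform null controllability under homogenization was established by L\'opez and Zuazua \cite{LZ} for a periodic density on an interval. B\'arcena-Petisco and Tucsnak \cite{BT} recently proved the convergence of problems \eqref{NP} and \eqref{TP} for a periodic conductivity, again on an interval. Their paper is the starting point of this one. It shows that convergence for the target $\{0\}$ follows once a small terminal error can be removed at a uniformly small cost. In one dimension such a bound requires only ellipticity, a fact which goes back to Alessandrini and Escauriaza \cite{AE}.

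In dimension $d\ge3$ no bound of this kind can follow from ellipticity alone. Unique continuation fails for H\"older continuous matrices \cite{Plis,KMiller}, and Filonov \cite{Filonov} found such a matrix with a compactly supported eigenfunction. Scalar coefficients behave better. Jeznach \cite{Jeznach} proved elliptic unique continuation for them when the H\"older exponent exceeds $2/3$; see \cite{Scalar} for later deterministic work. Even for smooth media, however, the classical Carleman estimates involve the Lipschitz norm of the coefficient, which is of order $1/\varepsilon$.

For periodic elliptic equations, uniform doubling and three-ball inequalities are known; see Lin and Shen \cite{LS} and Armstrong, Kuusi and Smart \cite{AKS}. The large-scale estimates of \cite{AKS} apply to solutions which vary slowly on the scale of the microstructure. Exact null controllability involves all frequencies, including those far above $1/\varepsilon$.

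To our knowledge, Theorem \ref{thm:null} is the first result on exact null controllability which is uniform in stochastic homogenization in more than one dimension. We do not claim that the restriction $\sigma>2$ is optimal. We do not treat media with jumps. Unlike \cite{BT}, we obtain uniqueness and the bang-bang property only for the homogenized problem, which is sufficient for strong convergence.

The proof uses a Carleman estimate for $A_\varepsilon$ with parameter $s$. On the length scale $1/s$, the medium is close to a constant one if $s$ is either much smaller or much larger than $1/\varepsilon$. A direct perturbation argument would need an error below $s^{-1/2}$, whereas we only have a small power. We reduce the error in finitely many steps. At each step, its expectation is incorporated into the symbol of the operator. Its fluctuation matters only near the characteristic set, which has codimension two, and there it is small by independence. Values of $s$ near $1/\varepsilon$ are not covered. They can be skipped, because a single value of $s$ handles eigenvalues up to the order $s^{3/2}$.

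Several of the tools are borrowed. The quantitative homogenization theorem is from \cite{AS,AKM}. Decomposing according to the distance to the characteristic set, and gaining from an average, is in the spirit of Haberman and Tataru \cite{HT}. Subtracting the expectation is the self-energy renormalization familiar from weakly random Schr\"odinger operators, for which the noncommutative Khintchine inequality was used in \cite{BDH}. A multiscale decomposition similar to \eqref{medium} restores uniqueness for rough flows in \cite{CHR}.

Section \ref{sec:carleman} contains the Carleman estimate, and Section \ref{sec:obs} deduces Theorem \ref{thm:null} from it. The optimal control problems are treated in Section \ref{sec:opt} and the counterexample in Section \ref{sec:counter}. The appendix proves an estimate for constant coefficients. Unlabelled norms are $L^2$ norms or operator norms on $L^2$, and $1_E$ denotes multiplication by $\chi_E$.

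\section{A Carleman estimate in random media}\label{sec:carleman}

Fix $\kappa\in(0,1/4)$ and nonempty open sets $\cO_0\Subset\cO_1\Subset\cO$. We say that $s\ge1$ is \emph{admissible} for $\varepsilon$ if $s\le\varepsilon^{-1+\kappa}$ or $s\ge\varepsilon^{-1-\kappa}$. In this section the constants $C,c>0$ are deterministic.

\begin{proposition}\label{prop:carleman}
There are a constant $C$, functions $\varphi_s:\overline\Omega\to[0,C]$ and an almost surely finite random variable $s_0$ such that
\begin{equation}\label{carleman}
\|e^{s\varphi_s}w\|\le Cs^{-3/2}\|e^{s\varphi_s}A_\varepsilon w\|+C\|e^{s\varphi_s}w\|_{L^2(\cO_1)}
\end{equation}
for every $\varepsilon\in(0,1]$, every admissible $s\ge s_0$ and every $w$ in the domain of $A_\varepsilon$.
\end{proposition}

\subsection{Resolvents at the scale of the weight}

We use one result from stochastic homogenization.

\begin{theorem}[\cite{AKM}]\label{thm:AKM}
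There are $\beta\in(0,1/2]$ and $C$, depending only on $d$ and $\Lambda$, with the following property. Let $\mathsf a$ be a stationary scalar field with unit range of dependence and $\Lambda^{-1}\le \mathsf a\le\Lambda$, and let $\overline{\mathsf a}$ be its homogenized matrix. Let $Q$ be a cube of side $3^n$ with sides parallel to the axes. Outside an event of probability at most $C\exp(-3^{n/2}/C)$, every solution $w\in H^1(Q)$ of $\dv(\mathsf a\nabla w)=0$ satisfies
\begin{equation}\label{flux}
\Big|\int_Q(\mathsf a-\overline{\mathsf a})\nabla w\Big|^2\le C3^{-n\beta}|Q|\int_Q|\nabla w|^2 .
\end{equation}
\end{theorem}

Indeed, \cite[Theorem 2.4 and Lemma 2.7]{AKM} show that, with this probability, the mean over $Q$ of
$e\cdot(\overline{\mathsf a}-\mathsf a)\nabla w-\frac12\mathsf a|\nabla w|^2$
is at most $C3^{-n\beta}$ for every solution $w$ and every coordinate vector $e$. Optimizing over multiples of $w$ gives \eqref{flux}.

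Let $N$ and $h$ be powers of $2$, with $N$ large, and assume that either
\[
N^{\kappa/2}\le h\le N^2\quad\text{(coarse case)}
\qquad\text{or}\qquad
N^{-2}\le h\le N^{-\kappa/2}\quad\text{(fine case)}.
\]
All estimates will be uniform in $h$. An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-m})$ for every $m$. Put
\[
\theta=\frac{\kappa\min(\alpha,\beta)}{480},\qquad \ell_n=N^{n\theta},\qquad
r_j=\frac{2^j}{h},\qquad Y_j(y)=2^{-\alpha|j|}X_j(y/r_j).
\]
Let $\mathcal J=\Z$ in the fine case and $\mathcal J=\{j:2^j>h^{1/4}\}$ in the coarse case. We write
\[
a(hy)=a_\flat(y)e^{Z(y)},\qquad a_\flat=\exp\sum_{j\notin\mathcal J}Y_j,\qquad
Z=\sum_{j\in\mathcal J}Y_j,\qquad Z_n=\sum_{j\in\mathcal J,\ r_j\le\ell_n}Y_j .
\]
Let $\overline A$ be the homogenized matrix of $a_\flat$. It satisfies $\Lambda^{-1}\le\overline A\le\Lambda$. In the fine case $a_\flat=1$ and $\overline A=I$.

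For an open set $\cD$ and a bounded function $Y$, define, with Dirichlet conditions on $\partial\cD$,
\[
G_\cD[Y]=e^{Y/2}\big(-\dv(a_\flat e^Y\nabla)+e^Y\big)^{-1}e^{Y/2},
\qquad \overline G_\cD=\big(-\dv(\overline A\nabla)+1\big)^{-1}.
\]
We abbreviate $G_\cD=G_\cD[Z]=b(L+b^2)^{-1}b$, where $b=e^{Z/2}$ and $L=-\dv(a(h\,\cdot)\nabla)$.

Fix a sufficiently small $\mu=\mu(d,\Lambda)>0$. If $w\in H_0^1(\cD)$ solves $(L+b^2)w=f+\dv g$, testing with $e^{2\phi}w$ gives the Combes--Thomas estimate
\begin{equation}\label{CT}
\|e^\phi w\|+\|e^\phi\nabla w\|\le C\big(\|e^\phi f\|+\|e^\phi g\|\big)\qquad(|\nabla\phi|\le4\mu).
\end{equation}
The same holds for the equations defining $G_\cD[0]$ and $\overline G_\cD$. We write $\|T\|_\mu$ for the supremum of $\|e^\phi Te^{-\phi}\|$ over bounded real functions $\phi$ with $|\nabla\phi|\le\mu$.

\begin{lemma}\label{lem:res}
{\rm(i)} For every open set $\cD$, we have $\|G_\cD[Z_n]-G_\cD\|_\mu\to0$ as $n\to\infty$, and
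\[
\|G_\cD[Z_1]-G_\cD[0]\|_\mu\le CN^{-30\theta},\qquad
\|G_\cD[Z_n]-G_\cD[Z_{n-1}]\|_\mu\le \frac{CN^{-30\theta}}{\ell_{n-1}}\quad(n\ge2).
\]
{\rm(ii)} For each $m$, with overwhelming probability, $\|G_\cD[0]-\overline G_\cD\|_\mu\le CN^{-30\theta}$ for all sets $\cD\subset B(0,N^m)$ which are balls of radius at least $1$ or of the form $r\Omega$ with $r\ge1$.
\end{lemma}

\begin{proof}
We omit the subscript $\cD$.

\emph{Step 1. Dependence on $Y$.} Put $[Y]=\sup_{|y-y'|\le1}|Y(y)-Y(y')|$. Let $Y'$ be a mollification of $Y$ at scale $1$, and let $Y''=Y-Y'$. Then $|\nabla Y'|+|Y''|\le C[Y]$. We have $G[Y]f=e^{Y''/2}w$, where $w\in H^1_0$ solves
\[
\int e^{Y''}\Big(a_\flat\big(\nabla w-\tfrac12w\nabla Y'\big)\cdot\big(\nabla\zeta-\tfrac12\zeta\nabla Y'\big)+w\zeta\Big)=\int e^{Y''/2}f\zeta
\qquad(\zeta\in H_0^1).
\]
Conjugation by $e^\phi$ subtracts $w\nabla\phi$ from the first bracket and adds $\zeta\nabla\phi$ to the second. For complex $Y$ with $[Y]\le c$ and for $|\nabla\phi|\le\mu$, the form is a small perturbation of $\int(a_\flat\nabla w\cdot\nabla\zeta+w\zeta)$. Hence $G[Y]$ is holomorphic in $Y$ and bounded in the norm $\|\cdot\|_\mu$. When $[Y]$ and $[W]$ are small, Cauchy's inequalities give
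\begin{align}
\|G[Y+W]-G[W]\|_\mu&\le C[Y],\label{first}\\
\|G[Y+W]-G[Y]-G[W]+G[0]\|_\mu&\le C[Y][W].\label{second}
\end{align}

\emph{Step 2. Proof of {\rm(i)}.} By (A3), $[Y_j]\le C2^{-\alpha|j|}\min(1,1/r_j)$. In the coarse case $\sum_{\mathcal J}2^{-\alpha|j|}\le Ch^{-\alpha/4}\le CN^{-30\theta}$, and (i) follows from \eqref{first}.

In the fine case $2^{-\alpha|j|}\le(hr_j)^\alpha$, so that $\sum_j[Y_j]\le Ch^\alpha\le CN^{-30\theta}$. This gives the convergence and the first inequality. Since $a_\flat=1$, the Liouville transformation shows that
\[
G[Y_j]=\big(-\Delta+1+\tfrac12\Delta Y_j+\tfrac14|\nabla Y_j|^2\big)^{-1}.
\]
For $r_j\ge1$, the resolvent identity therefore gives $\|G[Y_j]-G[0]\|_\mu\le C(hr_j)^\alpha r_j^{-2}\le Ch^\alpha/r_j$. If $W=\sum_{i<j}Y_i$, then also $[Y_j][W]\le Ch^\alpha/r_j$. By \eqref{second}, $\|G[Y_j+W]-G[W]\|_\mu\le Ch^\alpha/r_j$. It remains to sum over $\ell_{n-1}<r_j\le\ell_n$.

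\emph{Step 3. Proof of {\rm(ii)}.} In the fine case $G[0]=\overline G$. In the coarse case, $a_\flat$ has range of dependence $h^{-3/4}$. Choose $n$ with $3^n\le h^{1/2}<3^{n+1}$, and tile $\R^d$ by cubes of side $\eta=3^nh^{-3/4}\le h^{-1/4}$. With overwhelming probability, \eqref{flux} holds for $a_\flat$ on all the cubes which meet $B(0,N^m)$. For real $f,g$, put $w=G[0]f$ and $v=\overline Gg$. Then
\[
\langle(G[0]-\overline G)f,g\rangle=\int_\cD(\overline A-a_\flat)\nabla w\cdot\nabla v .
\]
On the domains considered, $\|v\|_{H^2}\le C\|g\|$ uniformly. Replace $\nabla v$ by its mean on each cube contained in $\cD$, and by zero elsewhere. By the Poincar\'e and trace inequalities, this changes it by at most $C\eta^{1/2}\|g\|$ in $L^2$. On each such cube $Q$, let $w_Q$ be the $a_\flat$-harmonic function with the same boundary values as $w$. Then $\|\nabla(w-w_Q)\|_{L^2(Q)}\le C\eta\|f-w\|_{L^2(Q)}$. Applying \eqref{flux} to $w_Q$ and summing over $Q$, we find
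\[
\|G[0]-\overline G\|\le C(\eta^{1/2}+3^{-n\beta/2})\le Ch^{-\beta/4}.
\]
The three lines theorem for $\zeta\mapsto e^{2\zeta\phi}(G[0]-\overline G)e^{-2\zeta\phi}$, together with \eqref{CT}, now gives $\|G[0]-\overline G\|_\mu\le Ch^{-\beta/8}\le CN^{-30\theta}$.
\end{proof}

We next localize the resolvent. Put $\ell_*=\log^2N$ and $Q_z=z+(0,1)^d$, and define
\[
G^\sharp[Y]=\int_{\R^d}G_{B(z,\ell_*)}[Y]\,1_{Q_z}\dd z,\qquad G^\sharp=G^\sharp[Z].
\]
The operator $\overline G^\sharp$ is defined likewise from $\overline G$. Suppose that $f$ is supported in a ball of radius at most $N$, contained in $\cD$ and at distance at least $2\ell_*$ from $\partial\cD$. Then
\begin{equation}\label{loc}
\|e^\phi(G_\cD-G^\sharp)f\|\le N^{-10}\|e^\phi f\|\qquad(|\nabla\phi|\le\mu).
\end{equation}
To see this, estimate $(L+b^2)^{-1}b1_{Q_z}f$ in $\cD$ by \eqref{CT} with the weight $4\mu|y-z|$, cut it off near $\partial B(z,\ell_*)$, and apply \eqref{CT} in $B(z,\ell_*)$. This gives
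\[
\|e^{\mu|y-z|}(G_\cD-G_{B(z,\ell_*)})1_{Q_z}f\|\le Ce^{-3\mu\ell_*}\|1_{Q_z}f\|,
\]
and integration in $z$ yields \eqref{loc}.

An operator has \emph{range} $\ell$ if it enlarges supports by at most $\ell$. A random operator $T$ on $L^2(\R^d)$ is \emph{of class} $(n,\ell)$ if:
\begin{itemize}
\item it has range $\ell$, and its norm is surely bounded by a fixed power of $N$;
\item translating the fields $Y_j$ conjugates $T$ by the same translation;
\item $T1_E$ depends only on the restrictions to $E+B(0,\ell)$ of those $Y_j$ with $r_j\le\ell_n$.
\end{itemize}
Ranges add under composition. We write $T\prec\eta$ if there is $C$ such that, for every $m$, the bound $\|T1_{B(0,N^m)}\|\le C\eta$ holds with overwhelming probability. For operators of range at most $N$, such bounds can be added and multiplied.

Suppose that $T$ is of class $(n,\ell)$ with $\ell\le N$, and that $T\prec\eta$, where $\eta$ is a fixed power of $N$. Then $\E T$ is a convolution operator of range $\ell$, and $\|\E T\|\le C\eta$. This bound holds first on a cube of side $N$, and then on $\R^d$ by almost orthogonality.

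If $T_z$ takes values in $L^2(B(z,\ell_*))$, the Cauchy--Schwarz inequality gives
$\|\int T_z1_{Q_z}\dd z\|_\mu\le C\ell_*^{d/2}\sup_z\|T_z\|_\mu$.
Consequently, for $|k|\le\mu$, Lemma \ref{lem:res} yields a decomposition
\begin{equation}\label{decomp}
P:=e^{k\cdot y}(1-G^\sharp)e^{-k\cdot y}=p_0(\D)+\sum_{n\ge1}F_n,\qquad F_n\prec N^{-20\theta}/\ell_n .
\end{equation}
Here $\D=-i\nabla$ and $p_0(\D)=e^{k\cdot y}(1-\overline G^\sharp)e^{-k\cdot y}$. The operator $F_1$ is the conjugate of $\overline G^\sharp-G^\sharp[Z_1]$. For $n\ge2$, $F_n$ is the conjugate of $G^\sharp[Z_{n-1}]-G^\sharp[Z_n]$, and its bound holds surely, with a constant independent of $n$. Each $F_n$ is of class $(n,2\ell_*)$.

By the maximum principle, the kernel of $\overline G^\sharp$ lies between $0$ and the exponentially decaying kernel of $\overline G_{\R^d}$, to which it converges as $N\to\infty$. Hence every derivative of $p_0$ is bounded uniformly in $N$, and
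\begin{equation}\label{symbol}
\Big\|p_0-\frac{q}{1+q}\Big\|_{C^1(\R^d)}\longrightarrow0,\qquad
q(\xi)=\overline A(\xi+ik)\cdot(\xi+ik).
\end{equation}
From now on $\mu_0\le|k|\le\mu$, for a fixed $\mu_0>0$ to be chosen later. The characteristic set
\[
\Sigma_k=\{q=0\}=\{\xi:\ \overline A\xi\cdot k=0,\ \overline A\xi\cdot\xi=\overline Ak\cdot k\}
\]
is compact. On it, the gradient of $q/(1+q)$ equals $2\overline A(\xi+ik)$, whose real and imaginary parts are uniformly linearly independent.

\subsection{Reduction to a Fourier multiplier}

\begin{proposition}\label{prop:RG}
Let $n\ge1$ and $\ell_n\le N$. There are random operators $U,V$ of range $\ell_n$, and a deterministic symbol $p=p_0+\sum_{1\le i<n}e_i$, such that
\[
U-1\prec N^{-5\theta},\qquad V-1\prec N^{-5\theta},\qquad UPV-p(\D)\prec N^{-10\theta}/\ell_n .
\]
Each $e_i(\D)$ has range $\ell_i$ and norm at most $CN^{-10\theta}/\ell_i$. The estimates are uniform in $k$.
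\end{proposition}

\begin{proof}
Put $\gamma=\theta^2$ and $\delta_n=N^{-20\theta+2n\gamma}$. Since $n\le1/\theta$, we have $\delta_n\le N^{-18\theta}$. We construct inductively operators $U_n,V_n,E_n$ of class $(n,\ell_n)$ such that $U_n-1\prec N^{-5\theta}$, $V_n-1\prec N^{-5\theta}$ and
\begin{equation}\label{induction}
U_n\Big(p_0(\D)+\sum_{i\le n}F_i\Big)V_n=p_0(\D)+\sum_{i<n}e_i(\D)+E_n,\qquad E_n\prec\delta_n/\ell_n,
\end{equation}
where $e_i(\D)=\E E_i$. In view of \eqref{decomp}, this implies the proposition. For $n=1$, take $U_1=V_1=1$ and $E_1=F_1$. Assume that \eqref{induction} holds and that $\ell_{n+1}\le N$.

\emph{Step 1. Subtraction of the mean.} Set
\[
p=p_0+\sum_{i\le n}e_i,\qquad E=E_n-\E E_n,\qquad \rho=N^\gamma/\ell_{n+1}\le1/\ell_n .
\]
The right-hand side of \eqref{induction} is $p(\D)+E$, where $E$ is centered and $E\prec\delta_n/\ell_n$. Bernstein's inequality gives $|\nabla^me_i|\le C_m\delta_i\ell_i^{m-1}$. Therefore $\|p-p_0\|_{C^1}\to0$, and $|\nabla^mp|\le C_m\rho^{1-m}$ for $m\ge1$.

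Let $\chi:\mathbb C\to[0,1]$ be smooth, supported in the unit disc and equal to $1$ near $0$. Define
\[
\pi=\chi(p/\rho),\qquad g=(1-\pi)/p .
\]
Then $|\nabla^m\pi|+\rho|\nabla^mg|\le C_m\rho^{-m}$ for $m\ge0$. In the rest of the proof we identify symbols with their multipliers.

\emph{Step 2. A bound for $\pi$ on small balls.} Consider a ball of radius $1/\ell_n$ which meets the support of $\pi$. By \eqref{symbol}, on this ball the differential of $p$ is uniformly close to a fixed linear map from $\R^d$ onto $\mathbb C$ with a bounded right inverse. Slicing by two-dimensional planes on which $p$ is bi-Lipschitz shows that $\operatorname{supp}\pi$ occupies measure at most $C\rho^2\ell_n^{2-d}$ in the ball.

Now let $B$ be a ball of radius $C\ell_n$ in the variable $y$. Choose a Schwartz function $\zeta$ such that $|\zeta|\ge1$ on $B$, $\widehat\zeta$ is supported in $B(0,1/\ell_n)$ and $|\widehat\zeta|\le C\ell_n^d$. Schur's test for the kernel $\widehat\zeta(\xi-\xi')\pi(\xi')$ gives
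\begin{equation}\label{trace}
\|\pi1_B\|=\|1_B\pi\|\le C\rho\ell_n .
\end{equation}

\emph{Step 3. The fluctuation near the characteristic set.} Fix $m\ge1$ and tile $\R^d$ by cubes $Q$ of side $\ell_n$. Let $S$ be the union of those which meet $B(0,2N^m)$. Then
\[
\pi E1_S\pi=\sum_{Q\subset S}W_Q,\qquad W_Q=\pi E1_Q\pi .
\]
By (A2), the centered operators $W_Q$ split into a bounded number of families, each consisting of independent operators. Let $r$ be an even integer and let $\|\cdot\|_r$ be the Schatten norm. Symmetrization and the noncommutative Khintchine inequality \cite{LP} give, for each family,
\begin{equation}\label{NCK}
\E\Big\|\sum W_Q\Big\|_r^r\le C_r\,\E\Big\|\Big(\sum W_Q^*W_Q\Big)^{1/2}\Big\|_r^r+C_r\,\E\Big\|\Big(\sum W_QW_Q^*\Big)^{1/2}\Big\|_r^r .
\end{equation}
Put $\eta=\max_{Q\subset S}\|E1_Q\|$, so that $\E\eta^r\le C_{r,m}(\delta_n/\ell_n)^r$. The operator $E1_Q$ maps into functions supported within distance $\ell_n$ of $Q$. By \eqref{trace}, both sums of squares in \eqref{NCK} are therefore bounded, as positive operators, by
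\[
C(\rho\ell_n\eta)^2\,\pi1_{B(0,CN^m)}\pi .
\]
The operator $\pi1_{B(0,CN^m)}\pi$ has norm at most $1$ and trace at most $CN^{md}$. It follows that
$\E\|\pi E1_S\pi\|^r\le C_{r,m}N^{md}(\rho\delta_n)^r$.
Since $r$ is arbitrary, with overwhelming probability
\begin{equation}\label{shell}
\|\pi E1_S\pi\|\le N^\gamma\rho\delta_n=\delta_{n+1}/\ell_{n+1}.
\end{equation}

\emph{Step 4. Elimination of the remaining fluctuation.} Since $gp=1-\pi$,
\begin{equation}\label{algebra}
(1-Eg)(p+E)(1-gE\pi)=p+\pi E\pi-E\pi gE\pi-EgE(1-gE\pi).
\end{equation}
Multiply the kernels of $\pi$ and $g$ by $\chi_0(y/\ell_{n+1})$, where $\chi_0$ is smooth, equal to $1$ near $0$ and supported in $B(0,1/10)$. Call the resulting operators $\widetilde\pi$ and $\widetilde g$. Because $\rho\ell_{n+1}=N^\gamma$, the bounds of Step 1 show that they differ from $\pi$ and $g$ by $O(N^{-m})$ in norm, for every $m$. Thus \eqref{algebra} holds for them up to an error of that size, and \eqref{shell} gives $\widetilde\pi E\widetilde\pi\prec\delta_{n+1}/\ell_{n+1}$. Moreover, $E\widetilde g\prec\delta_nN^\theta$ and $\widetilde gE\widetilde\pi\prec\delta_nN^\theta$. The last two terms of \eqref{algebra} become
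\[
\prec\frac{\delta_n^2}{\ell_n^2\rho}\le\frac{\delta_n^2N^{2\theta}}{\ell_{n+1}}\le\frac{\delta_{n+1}}{\ell_{n+1}} .
\]
Set $U_{n+1}=(1-E\widetilde g)U_n$ and $V_{n+1}=V_n(1-\widetilde gE\widetilde\pi)$, and define $E_{n+1}$ by \eqref{induction} at rank $n+1$. It is the sum of the terms just estimated and of $U_{n+1}F_{n+1}V_{n+1}$. Hence $E_{n+1}\prec\delta_{n+1}/\ell_{n+1}$. The three new operators have range at most $\frac3{10}\ell_{n+1}+C\ell_n$, so they are of class $(n+1,\ell_{n+1})$.
\end{proof}

Let $\mathcal E_N$ be the event that the bounds of Lemma \ref{lem:res}(ii), \eqref{decomp} and Proposition \ref{prop:RG} hold on $B(0,N^3)$ for all allowed $h$ and $n$, and all $k\in N^{-2}\Z^d$ with $\mu_0\le|k|\le\mu$. This involves polynomially many events of overwhelming probability. By the Borel--Cantelli lemma, almost surely $\mathcal E_N$ occurs for all large $N$.

\begin{lemma}\label{lem:local}
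Given $c_1,C_1>0$, there is $C_2$ such that the following holds on $\mathcal E_N$, for every $M_0\ge1$ and all $N\ge N_0(M_0)$. Let $N^{4\theta}\le R\le N$ and $|y_0|\le N^2$, and let $k$ be as in the definition of $\mathcal E_N$. Let $H$ be a symmetric matrix such that $|H|\le C_1R^{-2}$ and
\begin{equation}\label{convex}
H\overline A\xi\cdot\overline A\xi+H\overline Ak\cdot\overline Ak\ge c_1R^{-2}\qquad(\xi\in\Sigma_k).
\end{equation}
If $\phi(y)=k\cdot y+\frac12H(y-y_0)\cdot(y-y_0)$ and $v\in L^2$ is supported in $B(y_0,M_0R)$, then
\[
\|e^\phi v\|\le C_2R\,\|e^\phi(1-G^\sharp)v\| .
\]
\end{lemma}

\begin{proof}
We use coordinates centered at $y_0$. The notation $o(\cdot)$ refers to $N\to\infty$ with $M_0$ fixed. Put $\omega=\frac12Hy\cdot y$ and $v_1=e^{k\cdot y}v$. Apply Proposition \ref{prop:RG} with $RN^{-2\theta}<\ell_n\le RN^{-\theta}$, and set
\[
w=\sum_{i=0}^{\lceil1/\theta\rceil}(1-V)^iv_1,\qquad f=e^\omega w .
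\]
Then $\|w-v_1\|=o(1)\|v_1\|$ and $\|Vw-v_1\|\le CN^{-5}\|v_1\|$. Hence $\|p(\D)w-UPv_1\|=o(1/R)\|v_1\|$. All these functions are supported in $B(0,2M_0R)$, where $e^{\pm\omega}$ is bounded in terms of $M_0$. Consequently
\begin{equation}\label{transfer}
\|f\|=(1+o(1))\|e^\omega v_1\|,\qquad
\|e^\omega p(\D)e^{-\omega}f\|\le2\|e^\omega Pv_1\|+o(1/R)\|f\| .
\end{equation}

We claim that
\begin{equation}\label{linearize}
\|e^\omega p(\D)e^{-\omega}f-Tf\|=o(1/R)\|f\|,\qquad T=p(\D)+i\,Hy\cdot(\nabla p_0)(\D).
\end{equation}
For the part $p_0$ of $p$, this follows from the expansion
$e^{\omega(y)-\omega(y')}=1+Hy\cdot(y-y')+O(M_0^2\ell_*^2R^{-2})$
on the support of its kernel. For the parts $e_i$, note that an operator $T'$ of range $\ell$ satisfies $\|[T',\zeta]\|\le C\ell\|T'\|\|\nabla\zeta\|_\infty$, as one sees by decomposing into cubes of side $\ell$. On our ball $|\nabla e^{-\omega}|\le C(M_0)/R$, while $\ell_i\|e_i(\D)\|=o(1)$. This proves \eqref{linearize}.

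The relation $[y_j,p(\D)]=i(\partial_jp)(\D)$ gives
\[
\|Tf\|^2\ge\langle[T^*,T]f,f\rangle=\langle \mathsf b(\D)f,f\rangle+O(M_0R^{-3})\|f\|^2,
\qquad \mathsf b=2\operatorname{Re}\big(H\nabla p_0\cdot\overline{\nabla p}\big).
\]
Only first derivatives of the $e_i$ occur here. By \eqref{symbol}, on $\Sigma_k$ the symbol $\mathsf b$ equals eight times the left-hand side of \eqref{convex}, up to $o(R^{-2})$. Thus $\mathsf b\ge c_1R^{-2}$ on a fixed neighborhood of $\Sigma_k$, outside which $|p|\ge c$. It follows that $\mathsf b\ge R^{-2}(c_1-C|p|^2)$ on $\R^d$. Since $\|p(\D)f\|\le\|Tf\|+CM_0R^{-1}\|f\|$, we obtain $\|f\|\le CR\|Tf\|$ for large $N$, with $C$ independent of $M_0$. Combining this with \eqref{transfer} and \eqref{linearize} proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:carleman}}

By a lemma of Fursikov and Imanuvilov \cite{FI}, there is $\psi\in C^\infty(\overline\Omega)$ with $0<\psi\le1$ in $\Omega$, $\psi=0$ on $\partial\Omega$ and $\nabla\psi\ne0$ on $\overline\Omega\setminus\cO_0$. For a large fixed $\lambda\ge4$, we take
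\begin{equation}\label{weight}
\varphi_s=\Phi(\psi),\qquad\Phi(r)=e^{\lambda r}+(r+s^{\theta-1})^{1+\theta}.
\end{equation}
The second term makes the weight so convex near $\partial\Omega$ that Lemma \ref{lem:local} will not be needed there. On $[0,1]$ we have, with constants depending on $\lambda$ and $\theta$,
\begin{equation}\label{Phi}
\lambda\le\Phi'\le C,\qquad \Phi''\ge\tfrac\lambda2\Phi',\qquad \Phi''\asymp(r+s^{\theta-1})^{\theta-1},\qquad
|\Phi^{(j)}|\le\frac{C\Phi''}{(r+s^{\theta-1})^{j-2}}\quad(j=3,4).
\end{equation}

\emph{Step 1. Rescaling.} Fix $c_0\in(0,1)$ such that $c_0|\nabla\varphi_s|\le\mu/2$ for all $s\ge1$. Given $\varepsilon$ and a large admissible $s$, let $N$ be the least power of $2$ not smaller than $\max(s,1/\varepsilon)$. Let $h$ be the power of $2$ with $c_0/2<s\varepsilon h\le c_0$. If $s\le\varepsilon^{-1+\kappa}$, then $cN^\kappa\le h\le N$, and we are in the coarse case. If $s\ge\varepsilon^{-1-\kappa}$, then $c/N\le h\le s^{-\kappa/(1+\kappa)}$, and we are in the fine case. Since $N\ge s$, we can choose $s_0$ so that $\mathcal E_N$ occurs. Below, $o(1)$ refers to $s\to\infty$, uniformly in $\varepsilon$.

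Put $x=\varepsilon hy$, and note that $\varepsilon h\asymp1/s$. Let $\cD,\cD_0,\cD_1$ be the sets $\Omega,\cO_0,\cO_1$ in the variable $y$. As functions of $y$, set
\[
\phi=s\varphi_s,\qquad R=\big(s/\Phi''(\psi)\big)^{1/2},\qquad \mathsf d=s\psi+s^\theta .
\]
Then $|\nabla\phi|\le\mu/2$ and $|\nabla^2\phi|\le CR^{-2}$. We choose $\mu_0$ so that $|\nabla\phi|\ge2\mu_0$ outside $\cD_0$. After decreasing $c_0$, we may assume that $\phi$ extends to $\R^d$ with Lipschitz constant at most $\mu$. By \eqref{Phi}, $R^2\asymp s^\theta\mathsf d^{1-\theta}\le\mathsf d^{2-\theta}$. Therefore
\begin{equation}\label{slow}
cs^{\theta/2}\le R\le Cs^{1/2},\qquad |\nabla R|+R^3|\nabla^3\phi|\le CR/\mathsf d=o(1).
\end{equation}
For $v\in L^2(\cD)$, the function $w=\overline G_\cD v$ satisfies $-\dv(\overline A\nabla w)=v-w$. Lemma \ref{lem:constant}, rescaled and applied to $w$, thus gives
\begin{equation}\label{flat}
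\|R^{-1}e^\phi v\|\le C\|e^\phi(1-\overline G_\cD)v\|+C\|R^{-1}e^\phi v\|_{L^2(\cD_0)} .
\end{equation}

\emph{Step 2. Local estimates.} Let $M_0$ be a large constant. For large $s$, \eqref{slow} allows us to choose points $y_i\in\cD$ and functions $\chi_i$ supported in $B_i=B(y_i,M_0R_i)$, where $R_i=R(y_i)$, such that on $\cD$
\[
\sum_i\chi_i^2=1,\qquad\sum_i|\nabla\chi_i|^2\le C(M_0R)^{-2},
\]
and $R_i/2\le R\le2R_i$ on $B_i\cap\cD$. If $B_i$ meets $\cD_0$, then $B_i\subset\cD_1$. We claim that for all other $i$
\begin{equation}\label{piece}
\|R^{-1}e^\phi\chi_iv\|\le C\|e^\phi(1-G_\cD)\chi_iv\|,
\end{equation}
with $C$ independent of $M_0$. If $R_i\le N^{4\theta}$, this follows from \eqref{flat}, because $\|G_\cD-\overline G_\cD\|_\mu\le CN^{-30\theta}$ by Lemma \ref{lem:res}.

Suppose that $R_i>N^{4\theta}$. On $\partial\cD$ we have $R\le Cs^\theta$. By \eqref{slow}, the ball $B(y_i,2M_0R_i)$ is therefore contained in $\cD$. Let $H=\nabla^2\phi(y_i)$, and let $k$ be a point of $N^{-2}\Z^d$ closest to $\nabla\phi(y_i)$. On this ball, $\phi$ differs from the weight of Lemma \ref{lem:local} by a constant plus $o(1)$. We have
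\[
H=s(\varepsilon h)^2\big(\Phi''\nabla\psi\otimes\nabla\psi+\Phi'\nabla^2\psi\big),
\]
where $\psi$ is differentiated in $x$. The vector $k$ is parallel to $\nabla\psi$ up to $O(N^{-2})$, and $|\xi|\le\Lambda|k|$ on $\Sigma_k$. The left-hand side of \eqref{convex} is thus at least $s(\varepsilon h)^2|k|^2(c\Phi''-C\Phi')$, with $c$ and $C$ independent of $\lambda$. By \eqref{Phi}, condition \eqref{convex} holds if $\lambda$ was fixed large enough. Lemma \ref{lem:local} and \eqref{loc} now give \eqref{piece}.

\emph{Step 3. Summation.} With $w=(L+b^2)^{-1}bv$, we have
\[
[G_\cD,\chi_i]v=b(L+b^2)^{-1}\big(\dv(a(h\,\cdot)w\nabla\chi_i)+a(h\,\cdot)\nabla w\cdot\nabla\chi_i\big).
\]
We apply \eqref{CT} first with the weight $\phi$ and then with $\phi-\log R$, and obtain
\[
\sum_i\|e^\phi[G_\cD,\chi_i]v\|^2\le\frac C{M_0^2}\|R^{-1}e^\phi(|w|+|\nabla w|)\|^2\le\frac C{M_0^2}\|R^{-1}e^\phi v\|^2 .
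\]
Sum the squares of \eqref{piece}, and fix $M_0$ large enough to absorb the commutators. This yields
\[
\|R^{-1}e^\phi v\|\le C\|e^\phi(1-G_\cD)v\|+C\|R^{-1}e^\phi v\|_{L^2(\cD_1)}\qquad(v\in L^2(\cD)).
\]
Finally, let $w$ be in the domain of $L$ and take $v=bw$. Then $(1-G_\cD)v=G_\cD(Lw/b)$. Since $R\le Cs^{1/2}$ on $\cD$ and $R\asymp s^{1/2}$ on $\cD_1$, it follows from \eqref{CT} that
\[
\|e^\phi w\|\le Cs^{1/2}\|e^\phi Lw\|+C\|e^\phi w\|_{L^2(\cD_1)} .
\]
In the variable $x$, the operator $L$ is $(\varepsilon h)^2A_\varepsilon$. This gives \eqref{carleman}.\qed

\section{Uniform final state observability}\label{sec:obs}

Given $\sigma>2$, choose $\kappa$ so small that
\begin{equation}\label{kappa}
\frac32\cdot\frac{1-\kappa}{1+\kappa}\ge1+\frac1\sigma .
\end{equation}
Fix a realization for which $s_0<\infty$. Constants may now depend on this realization, but not on $\varepsilon$. We write $\mathbb T_t^\varepsilon=\exp(-tA_\varepsilon)$.

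\begin{lemma}\label{lem:step}
There are $C_3,C_4\ge1$ such that, for $\varepsilon,t\in(0,1]$, $\nu\ge C_3t^{-\sigma}$ and $f\in L^2(\Omega)$,
\[
\|\mathbb T_t^\varepsilon f\|\le e^{C_4\nu}\int_0^t\!\!\int_{\cO}|\mathbb T_{t'}^\varepsilon f|\dd x\dd t'+e^{-\nu}\|f\| .
\]
\end{lemma}

\begin{proof}
Put $z(t)=\mathbb T^\varepsilon_tf$. Let $s$ be the largest admissible number not exceeding $\nu$. Then $s\ge\nu^{(1-\kappa)/(1+\kappa)}$, and $s\ge s_0$ if $C_3$ is large. Apply \eqref{carleman} successively to $z(t),A_\varepsilon z(t),\dots,A_\varepsilon^{m-1}z(t)$, and remove the weight at the end. With $\zeta=Cs^{-3/2}$, we get
\begin{equation}\label{iterate}
\|z(t)\|\le e^{C_5\nu}\Big(\sum_{j<m}\zeta^j\|A_\varepsilon^jz(t)\|_{L^2(\cO_1)}+\zeta^m\|A_\varepsilon^mz(t)\|\Big),
\end{equation}
where $C_5$ is independent of $m$. Take $m=\lceil(C_5+2)\nu\rceil$. By \eqref{kappa},
$8\zeta m/t\le C\nu^{-1/\sigma}/t\le e^{-1}$
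if $C_3$ is large. The spectral theorem gives $\|A_\varepsilon^mz(t)\|\le(m/t)^m\|f\|$. The last term of \eqref{iterate} thus contributes at most $e^{-2\nu}\|f\|$.

The function $z$ is holomorphic in the right half-plane, where $\|z\|\le\|f\|$. Put
\[
I=\sup_{t/2\le t'\le3t/4}\|z(t')\|_{L^2(\cO_1)} .
\]
By the two constants theorem, $\|z(t')\|_{L^2(\cO_1)}\le I^\vartheta\|f\|^{1-\vartheta}$ for complex $t'$ with $|t'-t|\le t/8$, where $\vartheta\in(0,1)$ is universal. Cauchy's inequalities give
$\|A_\varepsilon^jz(t)\|_{L^2(\cO_1)}\le(8m/t)^jI^\vartheta\|f\|^{1-\vartheta}$ for $j<m$. Therefore
\[
\|z(t)\|\le2e^{C_5\nu}I^\vartheta\|f\|^{1-\vartheta}+e^{-2\nu}\|f\|\le e^{C\nu}I+e^{-\nu}\|f\|,
\]
by Young's inequality. Moser's local boundedness estimate, which uses only the ellipticity of the coefficient, gives $I\le Ct^{-(d+2)/2}\|z\|_{L^1((0,t)\times\cO)}$. Since $t^{-1}\le\nu$, the lemma follows.
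\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The function $N_\varepsilon$ is nonincreasing, so we may assume that $\tau\le1$. We use a telescoping argument, as in \cite{LMiller}. Put
\[
r=1+1/C_4,\qquad t_i=(1-r^{-1/\sigma})\,\tau\, r^{-i/\sigma},\qquad \nu_i=C_3t_i^{-\sigma}=\nu_0r^i,\qquad T_i=\sum_{j\ge i}t_j .
\]
Then $T_0=\tau$ and $C_4(\nu_{i+1}-\nu_i)=\nu_i$. Lemma \ref{lem:step}, applied on $(T_{i+1},T_i)$, reads
\[
e^{-C_4\nu_i}\|\mathbb T^\varepsilon_{T_i}f\|-e^{-C_4\nu_{i+1}}\|\mathbb T^\varepsilon_{T_{i+1}}f\|
\le\int_{T_{i+1}}^{T_i}\!\int_\cO|\mathbb T_t^\varepsilon f|\dd x\dd t .
\]
Summation over $i\ge0$ gives
\[
\|\mathbb T_\tau^\varepsilon f\|\le\exp(C\tau^{-\sigma})\int_0^\tau\!\!\int_\cO|\mathbb T_t^\varepsilon f|\dd x\dd t\qquad(f\in L^2(\Omega)).
\]
By the Hahn--Banach theorem in $L^1((0,\tau)\times\cO)$, there is a function $u$ with $\|u\|_{L^\infty}\le\exp(C\tau^{-\sigma})\|z^0\|$ such that
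\begin{equation}\label{dual}
\langle z^0,\mathbb T^\varepsilon_\tau f\rangle+\int_0^\tau\langle\chi_\cO u(t),\mathbb T^\varepsilon_{\tau-t}f\rangle\dd t=0\qquad(f\in L^2(\Omega)).
\end{equation}
This identity says that $u$ is a null control in time $\tau$.
\end{proof}

\section{Homogenization of norm- and time-optimal controls}\label{sec:opt}

We follow the argument of \cite{BT}, with a small change in the proof of strong convergence. Two known facts are needed.

First, $A_\varepsilon^{-1}\to A_0^{-1}$ strongly, almost surely, because $a$ is stationary and ergodic \cite[Chapter 7]{JKO}. By the Trotter--Kato theorem,
\begin{equation}\label{semigroup}
\mathbb T_t^\varepsilon f\to\mathbb T_t^0f\quad\text{in }L^2(\Omega),\text{ locally uniformly in }t\ge0,\text{ for every }f\in L^2(\Omega).
\end{equation}
We fix a realization for which \eqref{semigroup} and Theorem \ref{thm:null} hold.

Second, a linear change of variables turns $A_0$ into the Dirichlet Laplacian of a smooth domain. The corresponding heat equation is final state observable, with an $L^1$ observation, from every space--time set of positive measure \cite{AEWZ}. Hence \cite[Theorems 3.2--3.4]{Tucsnak} apply, and give the following for $z^0\ne0$. The function $N_0$ is continuous and strictly decreasing, and $N_0(\tau_0^*(M))=M$ for every $M>0$. The optimal controls $u_0^\tau$ and $u_0^*$ are unique, and
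\begin{equation}\label{bangbang}
|u_0^\tau|=N_0(\tau)\ \text{ a.e. in }(0,\tau)\times\cO,\qquad |u_0^*|=M\ \text{ a.e. in }(0,\tau_0^*(M))\times\cO .
\end{equation}

We also record a closure property. Suppose that $u_\varepsilon$ is a null control for \eqref{heat} in time $\tau_\varepsilon$, extended by zero, and that $\tau_\varepsilon\to\tau$ and $u_\varepsilon\to u$ weakly-$*$ along a sequence $\varepsilon\to0$. By \eqref{semigroup}, we can pass to the limit in \eqref{dual}. So $u$ vanishes for $t>\tau$ and is a null control in time $\tau$ for the homogenized equation. The same argument applies to a sequence of controls with $\varepsilon$ fixed.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Theorem \ref{thm:null}, weak-$*$ compactness and the closure property give the existence of minimizers, as well as $\liminf N_\varepsilon(\tau)\ge N_0(\tau)$.

For the opposite inequality, let $0<\delta<\tau$ and use the control $u_0^{\tau-\delta}$ in \eqref{heat}. By \eqref{semigroup} and Duhamel's formula, the state at time $\tau-\delta$ tends to zero in $L^2(\Omega)$. By Theorem \ref{thm:null}, this state can be steered to zero in time $\delta$ by a control whose $L^\infty$ norm tends to zero. Hence $\limsup N_\varepsilon(\tau)\le N_0(\tau-\delta)$. Letting $\delta\to0$, we obtain $N_\varepsilon(\tau)\to N_0(\tau)$.

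Every weak-$*$ limit point of $(u_\varepsilon^\tau)$ is now a minimizer for $\varepsilon=0$, so it equals $u_0^\tau$. By \eqref{bangbang},
\[
\limsup_{\varepsilon\to0}\|u_\varepsilon^\tau\|_{L^2}^2\le\tau|\cO|N_0(\tau)^2=\|u_0^\tau\|_{L^2}^2 .
\]
The convergence is therefore strong in $L^2$. The uniform $L^\infty$ bound extends this to every $L^p$ with $p<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
The semigroups $\mathbb T^\varepsilon$ decay exponentially, uniformly in $\varepsilon$. Controlling only during the last unit of time gives $N_\varepsilon(\tau)\le Ce^{-c\tau}\|z^0\|$ for $\tau\ge1$. The optimal times are thus uniformly bounded. They are positive because $z^0\neq0$, and they are attained by the closure property.

Write $\tau_0^*=\tau_0^*(M)$ and let $0<\delta<\tau_0^*$. For small $\varepsilon$, Theorem \ref{thm:norm} gives $N_\varepsilon(\tau_0^*-\delta)>M>N_\varepsilon(\tau_0^*+\delta)$. Since $N_\varepsilon$ is nonincreasing, $|\tau_\varepsilon^*(M)-\tau_0^*|\le\delta$. The optimal times therefore converge. The closure property and the uniqueness of $u_0^*$ then give $u_\varepsilon^*\to u_0^*$ weakly-$*$. Finally,
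\[
\|u_\varepsilon^*\|_{L^2}^2\le M^2|\cO|\tau_\varepsilon^*(M)\longrightarrow M^2|\cO|\tau_0^*=\|u_0^*\|_{L^2}^2,
\]
and strong convergence follows as before.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

The medium contains very large and very sparse balls, in which it imitates a matrix with a compactly supported eigenfunction.

\emph{Step 1. Approximate eigenfunctions.} Let $B$ be the unit ball. For $d\ge3$, Filonov's example \cite{Filonov} gives, after scaling, a bounded uniformly elliptic symmetric matrix field $\mathsf G$, a number $\lambda>0$ and a real function $w\in H^1_0(B)$ with compact support in $B$, such that $\|w\|=1$ and $-\dv(\mathsf G\nabla w)=\lambda w$.

By the theorem of Marino and Spagnolo \cite{MS}, $\mathsf G$ is a $G$-limit of scalar coefficients $b_m$ with common ellipticity bounds. In particular, the solutions $w_m\in H_0^1(B)$ of $-\dv(b_m\nabla w_m)=\lambda w$ converge to $w$ in $L^2(B)$. Mollifying $b_m$ at a sufficiently small scale preserves this property, so we may take $b_m\in C^\infty(\R^d)$.

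Let $\chi\in C_c^\infty(B)$ equal $1$ near the support of $w$, and put $v_m=\chi w_m$. By Caccioppoli's inequality, $\nabla w_m\to0$ in $L^2$ on the support of $\nabla\chi$. Hence $\|v_m\|\to1$ and
\[
-\dv(b_m\nabla v_m)-\lambda v_m=f_m+\dv g_m,\qquad\|f_m\|+\|g_m\|\to0,
\]
with $f_m$ and $g_m$ compactly supported in $B$. Put $\rho_n=2^{-n}/n$. Passing to a subsequence, we may assume that
\begin{equation}\label{quasi}
\|f_n\|+\|g_n\|\le\exp(-\rho_n^{-3}).
\end{equation}

\emph{Step 2. The medium.} Let $\zeta\in C_c^\infty(B(0,2))$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B$. Choose radii $r_n\ge1$, $n\ge3$, and put $P_n=2^nr_n$, in such a way that:
\begin{itemize}
\item $r_{n+1}\ge n^2P_n$;
\item the derivatives of orders $1,\dots,n$ of $\zeta(\cdot/r_n)$ and $(\zeta b_n)(\cdot/r_n)$ are bounded by $2^{-n}$;
\item the numbers $1/P_n$ are linearly independent over $\mathbb Q$.
\end{itemize}
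Let the points $\xi_n$ be independent and uniformly distributed on the tori $\R^d/P_n\Z^d$. Starting from $a_2=1$, define
\[
a_n(y)=a_{n-1}(y)+\sum_{y'\in\xi_n+P_n\Z^d}\zeta\Big(\frac{y-y'}{r_n}\Big)\Big(b_n\Big(\frac{y-y'}{r_n}\Big)-a_{n-1}(y)\Big).
\]
The terms of the sum have disjoint supports, so each step forms a convex combination. The $a_n$ are therefore uniformly elliptic. For $1\le m\le n$, Leibniz's rule gives
\[
\|\nabla^ma_n\|_\infty\le\|\nabla^ma_{n-1}\|_\infty+C_m2^{-n}\big(1+\|a_{n-1}\|_{C^{m-1}}\big).
\]
By induction on $m$, the sequence $(a_n)$ has a deterministic bound in every $C^m(\R^d)$.

The probability that $a_n$ and $a_{n-1}$ differ somewhere in $B(0,r_n)$ is at most $C2^{-nd}$. By the Borel--Cantelli lemma, $a=\lim a_n$ exists almost surely, and $a=a_n$ on $B(0,r_{n+1})$ for all large $n$. The field $a$ is an equivariant function of $(\xi_n)$. Translations act ergodically on the product of the tori, since by rational independence no nontrivial character is invariant. Thus $a$ is stationary and ergodic.

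\emph{Step 3. The cost is unbounded.} Put $\varepsilon_n=1/(nP_n)$. For large $n$ we have $\Omega/\varepsilon_n\subset B(0,r_{n+1})$, so that $a(\cdot/\varepsilon_n)=a_n(\cdot/\varepsilon_n)$ in $\Omega$. In the variable $x$, the balls on which this coefficient is a copy of $b_n$ have radius $\rho_n$ and spacing $1/n$. One of them, say $B(x_n,\rho_n)$, lies in $\Omega\setminus\overline\cO$. Let
\[
z_n^0(x)=\rho_n^{-d/2}v_n\big((x-x_n)/\rho_n\big),
\]
and suppose that $u$ steers $z_n^0$ to zero in time $\tau$, with trajectory $z$. Since $z^0_n$ vanishes on $\cO$, \eqref{quasi} shows that the function $\mathsf y(t)=\langle z(t),z_n^0\rangle$ satisfies
\[
|\mathsf y'(t)+\lambda\rho_n^{-2}\mathsf y(t)|\le\rho_n^{-2}\exp(-\rho_n^{-3})\|z(t)\|_{H^1}.
\]
We have $\mathsf y(0)=\|z_n^0\|^2\to1$ and $\mathsf y(\tau)=0$. The energy estimate for \eqref{heat} therefore gives
\[
\exp(-\lambda\tau\rho_n^{-2})\le C_\tau\,\rho_n^{-2}\exp(-\rho_n^{-3})\,(1+\|u\|_{L^\infty}).
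\]
Displaying the initial state in the notation, we conclude that $N_{\varepsilon_n}(\tau;z_n^0)\to\infty$ for every $\tau>0$.

\emph{Step 4. Conclusion.} For positive integers $\tau$ and $m$, the set
\[
\{z^0\in L^2(\Omega):\ N_{\varepsilon_n}(\tau;z^0)\le m\text{ for all }n\ge m\}
\]
is convex and symmetric. It is closed, by weak-$*$ compactness. If it had an interior point, it would contain a ball centered at zero, contrary to Step 3. The union of these sets is thus meager. For $z^0$ outside this union, $\limsup_nN_{\varepsilon_n}(\tau;z^0)=\infty$ for every integer $\tau$, and hence for every $\tau>0$ by monotonicity. Finally, $N_\varepsilon(\tau)>M$ implies $\tau_\varepsilon^*(M)\ge\tau$, so the optimal times are unbounded as well.\qed

\appendix
\section{Appendix: The Carleman estimate for constant coefficients}

The computation below is the classical one. We include it because the weight \eqref{weight} depends on $s$ and its second derivatives are not uniformly bounded.

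\begin{lemma}\label{lem:constant}
If $\lambda$ is fixed large enough, then for all large $s$, all constant symmetric matrices with $\Lambda^{-1}\le\overline A\le\Lambda$, and all $w\in H^2(\Omega)\cap H_0^1(\Omega)$,
\[
s^3\int_\Omega\Phi''(\psi)e^{2s\varphi_s}|w|^2\le C\int_\Omega e^{2s\varphi_s}|\dv(\overline A\nabla w)|^2+Cs^3\int_{\cO_0}e^{2s\varphi_s}|w|^2 .
\]
\end{lemma}

\begin{proof}
After a linear change of variables, $\overline A=I$. We may assume that $w$ is real. Write $\varphi=\varphi_s$ and $f=e^{s\varphi}w$. Then $-e^{s\varphi}\Delta w=Sf+Tf$, where
\[
S=-\Delta-s^2|\nabla\varphi|^2,\qquad T=s(2\nabla\varphi\cdot\nabla+\Delta\varphi).
\]
Integration by parts gives
\[
2\langle Sf,Tf\rangle=4s\int\nabla^2\varphi(\nabla f,\nabla f)+4s^3\int\nabla^2\varphi(\nabla\varphi,\nabla\varphi)f^2-s\int(\Delta^2\varphi)f^2-2s\int_{\partial\Omega}\partial_{\rm n}\varphi\,|\partial_{\rm n} f|^2 .
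\]
The boundary contribution is nonnegative, since the outward normal derivative of $\varphi$ is negative. We have $\nabla^2\varphi\ge\Phi''\nabla\psi\otimes\nabla\psi-C_\psi\Phi'I$, with $C_\psi$ independent of $\lambda$. Moreover,
\[
\int\Phi'|\nabla f|^2=\langle Sf,\Phi'f\rangle+s^2\int\Phi'|\nabla\varphi|^2f^2+\frac12\int\Delta\big(\Phi'(\psi)\big)f^2 .
\]
By \eqref{Phi}, $|\Delta^2\varphi|+|\Delta(\Phi'(\psi))|\le Cs^{2-2\theta}\Phi''$. It follows that
\begin{align*}
\|Sf+Tf\|^2\ge{}&\|Sf\|^2+4s^3\int\Phi'^2|\nabla\psi|^2\big(\Phi''|\nabla\psi|^2-2C_\psi\Phi'\big)f^2\\
&-Cs\|Sf\|\|f\|-Cs^{3-2\theta}\int\Phi''f^2 .
\end{align*}
Since $\Phi''\ge\lambda\Phi'/2$, for large $\lambda$ the coefficient of $f^2$ in the first integral is at least $c\Phi''$ outside $\cO_0$. On $\cO_0$, both this coefficient and $\Phi''$ are bounded. Finally, $Cs\|Sf\|\|f\|\le\|Sf\|^2+Cs^2\|f\|^2$. The error terms are therefore absorbed when $s$ is large.
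\end{proof}

\end{document}
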